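# Six Degrees in Space: Shortest Paths Through Hubs in High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-dimensional data contain *hubs*, points that occur in many nearest-neighbor lists, and experiments indicate that hubs also lie on many shortest paths of the $k$-nearest-neighbor graph. This paper determines what those paths look like. For $n$ points with i.i.d. coordinates in dimension $d\ge C\log n$, and any fixed $k\ge2$, hubness places almost all pairs of points the same number of steps apart. Outside a discrete set of critical cases, this number is an explicit even integer determined by one correlation coefficient. Under Euclidean distance it is six for normal data and ten for uniform data. Typical shortest paths alternate between hubs and points that are nobody's neighbor. For normal data we also show that the diameter is six precisely when $k\ge136$, that the betweenness centrality of hubs passes from a linear to a quadratic law in their degree, and that logarithmic dimensionality is necessary and sufficient for paths of bounded length.

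**Keywords:** nearest neighbors, hubness, shortest paths, betweenness centrality, small worlds

## 1. Introduction

Many learning methods replace a data set by its $k$-nearest-neighbor ($k$-NN) graph and then work with paths in that graph. In low dimensions such paths are long, because each edge crosses only a small part of the data. High dimensionality alters the graph through *hubness*: the number $N_k(x)$ of neighbor lists containing a point $x$ becomes very uneven. Points with large $N_k$ are called hubs, and points that appear in few or no lists are called antihubs.

Radovanović et al. (2010, Section 5.2.1) examined whether hubs are also central in the graph. On uniform data, the rank correlation they measured between $N_k$ and betweenness centrality rose from 0.311 in three dimensions to 0.647 in a hundred. Betweenness counts shortest paths, so their observation leads to a question that does not appear to have been studied: *how long are the shortest paths of a high-dimensional $k$-NN graph, and which points do they pass through?*

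The graph has at most $kn$ edges, and even its largest hub is adjacent to a vanishing fraction of the data. Nevertheless, we prove that the typical path length converges to a constant that does not depend on $k\ge 2$. For normal data, almost every pair of points is exactly six steps apart, and the five intermediate points of a typical shortest path have $N_k$ values
$$n^{1/3},\qquad 0,\qquad n^{5/8},\qquad 0,\qquad n^{1/3},$$
up to small errors in the exponents.

Section 2 reviews related work. Section 3 states the results on path lengths. Section 4 explains their origin, relates betweenness to $N_k$, and identifies the dimensionality at which short paths appear. Section 5 contains the proofs and discusses their scope, and Section 6 concludes.

## 2. Related Work

Newman et al. (1983) and Newman and Rinott (1985) studied $N_1$ when first $d$ and then $n$ tends to infinity. The latter paper shows that a correlation coefficient $\beta$ decides between a Poisson limit ($\beta=0$) and diverging variance ($\beta>0$). We use their setting, their coefficient, and their idea of treating standardized distances as jointly normal. For normal data with $d$ proportional to $\log n$, Chen (2026) found the limiting norm of a nearest neighbor and the growth exponent of the expected number of adjacent pairs of arcs. These results concern single neighborhoods rather than paths across the graph.

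Paths have been analyzed in fixed dimension, where their length diverges. Alamgir and von Luxburg (2012) identified the limit of the rescaled shortest-path distance, and Verbavatz and Barthelemy (2021) studied betweenness for dense point sets in the plane. In high dimensions, Munyampirwa et al. (2024) gave empirical evidence that hubs form a "highway" in the graphs used for neighbor search. We know of no earlier theorem giving path lengths or betweenness in the hubness regime.

Bounded distances are familiar in random graphs of polynomially growing average degree (Bollobás, 1981; van den Esker et al., 2005). Sparse power-law graphs with exponent between 2 and 3 have typical distances of order $\log\log n$ (Chung and Lu, 2002). Power-law relations between degree and betweenness, including the quadratic one, are discussed by Barthélemy (2004).

Our tools adapt the tilting proof of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), extension counts in random graphs (Spencer, 1990; Kim and Vu, 2000), and the second-moment covering argument of El Gamal and van der Meulen (1981).

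## 3. The Separation Phenomenon

Let $x_1,\dots,x_n\in\mathbb R^d$ have all coordinates drawn independently from a distribution $\mathcal F$. Points are compared by
$$D(x,y)=\sum_{l=1}^d g(x^l,y^l),$$
where $g$ is symmetric. For independent $X,Y,Z\sim\mathcal F$, we assume that $g(X,Y)$ is not constant and that $\mathrm E\,e^{c|g(X,Y)|}<\infty$ for some $c>0$. This covers Euclidean distance with sub-Gaussian coordinates, and every $l_p$ distance, $0<p<\infty$, with bounded coordinates. The coefficient of Newman and Rinott is
$$\beta=\operatorname{Corr}\big(g(X,Y),g(X,Z)\big)\in[0,1/2].$$
For Euclidean distance and coordinates of kurtosis $\kappa$, it equals $(\kappa-1)/(2\kappa+2)$.

We write $x\to y$, and call this an *arc*, if $y$ is one of the $k$ nearest neighbors of $x$. Ties may be broken in any way. The $k$-NN graph joins two points if there is an arc between them in either direction. The *separation* $\operatorname{sep}(x,y)$ is the number of edges on a shortest path, and $\sigma_{xy}$ is the number of shortest paths.

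### 3.1 A Motivating Example

We begin with a heuristic for normal data, where $\beta=1/4$. As we shall see, an arc from a typical point ends at a hub with $N_k\approx n^{1/3}$, and $\sum_xN_k(x)^2\approx n^{3/2}$.

Suppose that $x\to u$ and $y\to v$, and pretend that arcs are independent. The expected number of points that list both $u$ and $v$ is about $n^{2/3}/n$, so four steps do not suffice. However, each point that lists $u$ or $v$ has a second arc, and two arcs end at the same point with probability about $n^{3/2}/n^2$. We therefore expect $n^{2/3}n^{-1/2}=n^{1/6}$ paths of the form
$$x\to u\leftarrow p\to h\leftarrow p'\to v\leftarrow y. \tag{1}$$

### 3.2 Separation for General Distributions

For $0<\beta<1/2$, define
$$\gamma_i=\frac{2\beta}{1-\beta}+2\beta(i-2)-1,\qquad m=\min\{i\ge2:\gamma_i>0\}.$$
Call $\beta$ *critical* if $\gamma_i=0$ for some integer $i\ge2$. We write $n^{z\pm\varepsilon}$ for a quantity between $n^{z-\varepsilon}$ and $n^{z+\varepsilon}$.

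**Theorem 1** *Fix $\mathcal F$, $g$ and $k\ge2$, with $\beta\in(0,1/2)$ not critical. For every $\varepsilon>0$ there are $C,c>0$ such that, if $n\ge C$ and $d\ge C\log n$, the following hold with probability at least $1-n^{-c}$.*

(a) *$\operatorname{sep}(x_1,x_2)=2m$, and $\sigma_{x_1x_2}=n^{\gamma_m\pm\varepsilon}$.*

(b) *Every shortest path between $x_1$ and $x_2$ has the form*
$$x_1\to h_1\leftarrow p_1\to h_2\leftarrow\cdots\leftarrow p_{m-1}\to h_m\leftarrow x_2,$$
*where $N_k(h_1)$ and $N_k(h_m)$ are $n^{\beta/(1-\beta)\pm\varepsilon}$.*

(c) *On all but a fraction $n^{-c}$ of these paths, $N_k(h_i)=n^{\beta(3-2\beta)\pm\varepsilon}$ for $1<i<m$, and $N_k(p_i)=0$ for all $i$.*

| Coordinates | Distance | $\beta$ | Separation | $\gamma_m$ |
|---|---|---|---|---|
| Bernoulli(0.1) | $l_2$ | 16/41 | 4 | 7/25 |
| normal | $l_2$ | 1/4 | 6 | 1/6 |
| uniform | $l_2$ | 1/7 | 10 | 4/21 |
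| uniform | $l_1$ | 1/10 | 12 | 1/45 |

Table 1: Examples of Theorem 1.

The value of $k$ matters when we ask about all pairs of points.

**Theorem 2** *In the setting of Theorem 1, and with the same probability, the graph is connected and has diameter $2m$ if $k\ge k_0(\beta)$. For $\beta=1/4$, the diameter is 6 if $k\ge136$, and exceeds 6 if $k\le135$.*

## 4. The Origins of Short Paths

### 4.1 Levels of Hubs

Put $\rho^2=\beta/(1-\beta)$ and $\bar\rho^2=1-\rho^2$. The Hoeffding decomposition of $g$ can be written as
$$g(X,Y)=\mathrm Eg-\varsigma\,\big(\rho\,\phi(X)+\rho\,\phi(Y)+\bar\rho\,\psi(X,Y)\big),\qquad \varsigma>0.$$
Here $\phi$ and the symmetric function $\psi$ have mean zero, variance one and finite exponential moments near zero, and $\mathrm E[\psi(X,Y)\mid X]=0$. Define the *level* $a$, the *affinity* $b$ and the *score* $s$ by
$$a(x)=\frac{\sum_l\phi(x^l)}{\sqrt{2d\log n}},\qquad b(x,y)=\frac{\sum_l\psi(x^l,y^l)}{\sqrt{2d\log n}},\qquad s(x,y)=\rho\,a(y)+\bar\rho\,b(x,y).$$
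A point $x$ ranks the other points by decreasing $s(x,\cdot)$. Under Euclidean distance, a high level means closeness to the mean.

Levels and affinities exceed $z>0$ with probability about $n^{-z^2}$, and arcs have scores close to 1. A point of level $a$ should thus receive about $n^{\delta(a)}$ arcs, where
$$\delta(a)=1-(1-\rho a)^2/\bar\rho^2 .$$
This function increases for $a<1/\rho$. We abbreviate $\delta(a(x))$ to $\delta(x)$.

When paths are counted, a point of level $a$ that receives $i$ arcs of the path contributes the exponent $f_i(a)=1-a^2+i(\delta(a)-1)$. Set $\chi(a)=(a-\rho)^2/\bar\rho^2$ and $a_*=2\rho/(1+\rho^2)<1$. Completing squares gives
$$f_0(a)=1-a^2,\qquad f_1(a)=-\chi(a),\qquad f_2(a)=\delta(a)-1-\chi(a)=2\beta-1-\frac{(a-a_*)^2}{1-2\beta}. \tag{2}$$
So a single arc typically ends at level $\rho$, whereas two arcs typically meet at level $a_*$. These are the two kinds of hubs in Theorem 1. We will use
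$$\delta(0)<0,\qquad \delta(\rho)=\rho^2,\qquad \delta(a_*)=\beta(3-2\beta),\qquad \delta_0:=\chi(a_*)=\beta(1-2\beta)<\rho^2.$$
For $\beta=1/4$ we also have
$$\delta(1)=\sqrt3-1,\qquad \chi=\big(\sqrt{3(1-\delta)}-\sqrt2\big)^2. \tag{3}$$

### 4.2 Hubs and Betweenness

Let $\sigma_{xy}(h)$ be the number of shortest paths from $x$ to $y$ with $h$ in their interior. The *betweenness centrality* of $h$ is
$$\mathrm{BC}(h)=\frac1{n(n-1)}\sum_{x\ne y}\frac{\sigma_{xy}(h)}{\sigma_{xy}},$$
where disconnected pairs contribute zero.

**Theorem 3** *Let $\beta=1/4$, $k\ge2$ and $d/\log n\to\infty$. Choose $h$ uniformly from the $r$ points with the largest $N_k$, where $1\le r=r(n)\le n^{2/3}$, and put*
$$B(h)=\frac{N_k(h)}{n}+\frac{N_k(h)^2}{n^{3/2}}.$$
*For every $\varepsilon>0$, with probability tending to one,*
$$n^{-\varepsilon}B(h)\le \mathrm{BC}(h)\le n^{\varepsilon}B(h)+n^{-k/24}.$$
*In particular, $\mathrm{BC}(h)=n^{o(1)}B(h)$ if $k\ge16$. For every $k\ge2$, the largest hub has $\mathrm{BC}=n^{2\sqrt3-7/2+o(1)}$.*

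The linear term counts paths on which $h$ is the first or last hub, and the quadratic term counts those on which it is the middle hub. The two balance at $N_k=\sqrt n$. The largest hub receives a fraction of about $n^{-0.268}$ of all arcs, but carries a fraction of about $n^{-0.036}$ of all shortest-path traffic.

### 4.3 The Role of Dimensionality

The exact value $2m$ requires a large constant $C$. For normal data, bounded separation does not.

**Theorem 4** *Consider standard normal data, Euclidean distance and fixed $k\ge2$. For every $c>0$ there is an $L$ such that $\mathrm P(\operatorname{sep}(x_1,x_2)\le L)\to1$ whenever $d\ge c\log n$. If $d=o(\log n)$, then $\operatorname{sep}(x_1,x_2)\to\infty$ in probability.*

## 5. Proofs and Discussion

### 5.1 Proof of Theorem 1

We first show that levels and affinities behave like independent variables on the polynomial scale. We then bound the number of paths from above and from below.

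#### 5.1.1 Conventions

In Sections 5.1–5.3, $(n,d)$ runs through an arbitrary sequence with $n\to\infty$ and $d/\log n\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. An estimate containing $o(1)$ holds w.o.p. if it does so with every fixed tolerance in place of $o(1)$.

Such statements survive a union bound over all tuples of data points of a fixed length. By Markov's inequality, their conditional failure probabilities are w.o.p. below any given power of $n$. Their failure can therefore be ignored in conditional expectations of polynomially bounded counts.

We condition on a fixed, possibly empty, set $\Omega$ of data points, called *roots*. Let $\bar a=\rho^{-1/2}\in(1,1/\rho)$, and let $\mathcal L$ be the event that all levels lie in $[-\bar a,\bar a]$. An event $E$ is *likely given* $\Omega$ if w.o.p. $\mathrm P(\mathcal L\setminus E\mid\Omega)\le n^{-c}$. Here $c>0$ may depend on fixed parameters and tolerances, but not on the sequence $(n,d)$.

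Lemma 5 below gives $\mathrm P(\mathcal L^c)\le n^{1-1/\rho+o(1)}$. Hence a likely event eventually has probability at least $1-n^{-c}$, for a smaller $c$. It suffices to show that the conclusions of Theorems 1 and 2 are likely. Indeed, if no constant $C$ worked, counterexamples with $n_i\ge i$ and $d_i\ge i\log n_i$ would form a sequence violating this bound.

#### 5.1.2 Conditional Moderate Deviations

**Lemma 5** *Let $V$ be a fixed list of distinct levels and affinities of data points, each involving at least one non-root. Let $K$ be a fixed product of closed, possibly unbounded, intervals of positive length. Then w.o.p.*
$$\mathrm P(V\in K\mid\Omega)=n^{-\min_{z\in K}\|z\|^2+o(1)}.$$

**Proof** Put $\lambda=\sqrt{2\log n/d}\to0$ and $M(z)=\mathrm E[n^{2z\cdot V}\mid\Omega]$. Then $M(z)$ is a product of $d$ independent copies of $\mathrm E[e^{\lambda F}\mid\omega]$. Here $\omega$ lists one coordinate of the roots, and $F$ is the combination, with coefficients $z$, of the corresponding terms $\phi$ and $\psi$. These terms are orthonormal and have conditional mean zero given $\omega$. Thus
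$$\mathrm E[e^{\lambda F}\mid\omega]=1+\lambda^2U,\qquad 0\le U\le \mathrm E[F^2e^{\lambda|F|}\mid\omega],\qquad \mathrm EU\to\|z\|^2/2,$$
and each moment of $U$ is eventually bounded.

For every real $q$, Taylor's formula gives $\mathrm E(1+\lambda^2U)^q=1+q\lambda^2\|z\|^2/2+o(\lambda^2)$. Therefore $\mathrm EM(z)^q=n^{q\|z\|^2+o(1)}$. Markov's inequality with large positive and negative $q$ shows that, for each fixed $z$, w.o.p. $M(z)=n^{\|z\|^2+o(1)}$.

For the upper bound, let $z$ be the point of $K$ nearest the origin. Then $V\in K$ implies $z\cdot V\ge\|z\|^2$, so the probability is at most $M(z)n^{-2\|z\|^2}$.

For the lower bound, take a cube $K'\subset K$ with center $z$ and half-width $t$. For each coordinate $i$, w.o.p.
$$\mathrm E\big[n^{2z\cdot V};\ \pm(V_i-z_i)>t\mid\Omega\big]\le M(z\pm te_i)\,n^{\mp2tz_i-2t^2}=n^{\|z\|^2-t^2+o(1)}.$$
The event $V\in K'$ thus contributes at least half of $M(z)$, so its probability is at least $n^{-\|z\|^2-2t\|z\|_1-o(1)}$. Choose $z$ near the minimizer and $t$ small. ■

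#### 5.1.3 Counting Patterns

**Definition 6** *A pattern is a fixed graph on $\Omega\cup T$, with no edges inside $\Omega$, in which every edge and every vertex of $T$ carries an interval as in Lemma 5. The cost of an interval is its squared distance from zero. A copy assigns distinct non-root points to $T$ so that their levels, and the affinities along the edges, lie in the prescribed intervals. For $S\subseteq T$, let $e(S)$ be $|S|$ minus the total cost of the vertices in $S$ and the edges within $S\cup\Omega$.*

**Lemma 7** *The number $Z$ of copies satisfies the following w.o.p.*

(a) $\mathrm E[Z\mid\Omega]=n^{e(T)+o(1)}$.

(b) $Z\le n^{\max_{S\subseteq T}(e(T)-e(S))+o(1)}$.

(c) *If $e(S)>0$ for all nonempty $S$, then $Z=n^{e(T)+o(1)}$.*

**Proof** Part (a) follows from Lemma 5.

For (b), expand $Z^q$ as a sum over sequences of $q$ copies. Let $S_i$ be the set of vertices that the $i$th copy maps to points used earlier. Keep only those constraints of that copy which involve $T\setminus S_i$. The retained constraints concern distinct variables, so Lemma 5 bounds the expected contribution of each overlap type by $n^{\sum_i(e(T)-e(S_i))+o(1)}$. Apply Markov's inequality with large $q$.

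In (c), the upper bound follows from (b). For the lower bound, split the non-roots into $q$ groups, and each group into $|T|$ classes of nearly equal size. Let $Z'$ count the copies within one group that take each vertex from its own class. Disjoint copies are conditionally independent, so by Lemma 5, w.o.p.
$$\mathrm E[Z'\mid\Omega]=n^{e(T)+o(1)},\qquad \operatorname{Var}(Z'\mid\Omega)\le\sum_{S\ne\emptyset}n^{2e(T)-e(S)+o(1)}.$$
By Chebyshev's inequality, $Z'$ is below half its mean with conditional probability at most $n^{-c}$, where $c$ does not depend on $q$. All groups fail with conditional probability at most $n^{-cq}$, and $q$ is arbitrary. ■

#### 5.1.4 Upper Bounds on Paths

**Lemma 8** (a) *W.o.p. every arc has score at least $1-o(1)$.*

(b) *Fix an oriented graph on $\Omega\cup T$ with in-degrees $i_v$ and no edges inside $\Omega$, and fix closed intervals $J_v$ for $v\in T$. Let $Z$ count the assignments of distinct non-roots to $T$, with levels in $J_v$, under which all oriented edges are arcs. Then w.o.p.*
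$$\log_n\mathrm E[Z1_{\mathcal L}\mid\Omega]\le\sum_{v\in\Omega}i_v(\delta(v)-1)+\sum_{v\in T}\max_{J_v}f_{i_v}+o(1).$$

**Proof** (a) Fix a small $t>0$ and a root $x$. By Lemma 7(c), there are $n^{1-(1-t)^2+o(1)}>k$ points $y$ with $a(y)\ge(1-t)\rho$ and $b(x,y)\ge(1-t)\bar\rho$. Each has $s(x,y)\ge1-t$.

(b) Cut $[-\bar a,\bar a]$ into cells of length at most $t$. By (a), an arc into a cell with upper end $a$ has affinity at least $(1-t-\rho a)/\bar\rho$. This constraint costs $1-\delta(a)+O(t)$. Apply Lemma 7(a) to each of the finitely many choices of cells, and take $t$ small. ■

A *bridge* is a path of length at least two that joins distinct roots and has only non-roots in its interior. We orient each edge along an arc, considering both choices when both exist. A *sink* is a vertex, possibly an end, toward which all its path edges point. An oriented bridge with $j+1$ sinks satisfies
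$$\text{length}\ \ge\ 2j+(\text{number of ends that are not sinks}). \tag{4}$$

**Definition 9** *Fix $L$ and a small $\eta>0$. The set $\Omega$ is regular if the following hold.*

(R1) *No root with $\delta\le-\eta$ receives an arc from a non-root.*

(R2) *Every directed path of length between 1 and $L$ that starts at a root, and otherwise consists of non-roots, ends at a point with $|\delta-\rho^2|\le\eta$.*

(R3) *Every oriented bridge of length at most $L$ has at least two sinks. Between roots $u$ and $v$, the number of such bridges of a given length and orientation, with $j+1$ sinks, is at most*
$$n^{\delta'+\delta''-1+2\beta(j-1)+3\eta}.$$
*Here $\delta'=\delta(u)$ if $u$ is a sink and $\delta'=\rho^2$ otherwise, and $\delta''$ is defined likewise for $v$.*

**Lemma 10** *Regularity of $\Omega$ is likely given $\Omega$.*

**Proof** We combine Lemma 8(b), Equation 2 and Markov's inequality. A root $u$ receives at most $n^{\delta(u)+o(1)}$ arcs from non-roots in expectation, which gives (R1). On a directed path each non-root contributes $-\chi\le0$. A last point violating (R2) contributes at most a negative constant, which gives (R2).

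For (R3), the exponent of a bridge with one sink is at most $\delta(\bar a)-1<0$. Suppose there are $j+1\ge2$ sinks. The contributions are as follows.

- The first sink is $u$, or else is reached from $u$ by a directed path. By (R2) we may restrict its level so that it contributes at most $\delta'-1+\eta$. Likewise the last sink contributes at most $\delta''-1+\eta$.
- Each of the other $j-1$ sinks contributes at most $2\beta-1$.
- Between consecutive sinks there is exactly one vertex of in-degree zero. Each of these $j$ vertices contributes at most 1.
- All remaining vertices contribute at most 0.

The sum is $\delta'+\delta''-1+2\beta(j-1)+2\eta$. ■

#### 5.1.5 Lower Bounds on Paths

An *arc pattern* with margin $t>0$ is a pattern in which every edge joins a *source* to a *target*, subject to these rules.

- A source is a non-root, has level interval $[-t,t]$, and has at most $k$ edges.
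- A target $h$ has a nominal level $a_h\in[0,\bar a]$ and level interval $[a_h,a_h+t]$. If $h$ is a root, we work on the event that its level lies in this interval, and no cost is charged for it.
- The edges at $h$ carry the interval $[(1+t-\rho a_h)/\bar\rho,\infty)$, whose cost is $1-\delta(a_h)+O(t)$.

In any copy, a source has score at least $1+t$ toward each of its targets. Call the copy *clean* if all its edges are arcs from source to target, and no other pair of its points, except possibly a pair of roots, is adjacent in the $k$-NN graph.

**Lemma 11** *Suppose that an arc pattern has $e(S)>0$ for all nonempty $S$. Then w.o.p., on $\mathcal L$, it has $n^{e(T)+o(1)}$ clean copies. Moreover, it is likely given $\Omega$ that at least half of them are regular, when all points of the copy, together with $\Omega$, are regarded as roots.*

**Proof** Let $b_0=(1-\sqrt\rho)/(2\bar\rho)$. On $\mathcal L$, a score of at least $(1+\sqrt\rho)/2$ forces affinity at least $b_0$. By Lemma 8(a), this applies to every arc. A copy is therefore clean unless one of the following occurs:

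1. two of its points, not both roots and not joined in the pattern, have affinity at least $b_0$;
2. a source has score at least $1+t$ toward a point $w$ outside the copy.

Indeed, in the absence of both, the targets of each source are strictly nearer to it than all other points.

We bound both counts by Lemma 7(b). In the first case, add an edge of cost $b_0^2$. The empty set then gives the exponent $e(T)-b_0^2$, and a nonempty set $S$ gives at most $e(T)-e(S)$.

In the second case, place $a(w)$ in a cell of $[-\bar a,\bar a]$ of length at most $t/2$ and with upper end $a$. Add $w$ to the pattern, joined to the source by an edge with interval $[(1+t-\rho a)/\bar\rho,\infty)$. Let the new vertex and edge cost $A$ and $B$. The two constraints force a score of at least $1+t/2$, so $A+B\ge1+t$ by the Cauchy–Schwarz inequality. Also $B\ge b_0^2$. Sets not containing $w$ give at most $e(T)+1-A-B$. The set $\{w\}$ gives $e(T)-B$. A set $S\cup\{w\}$ with $S\ne\emptyset$ gives at most $e(T)-e(S)$.

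All these exponents are smaller than $e(T)$, so Lemma 7(c) proves the first claim. By Lemmas 7(a) and 10, the conditional expected number of irregular copies on $\mathcal L$ is w.o.p. at most $n^{e(T)-c+o(1)}$. Markov's inequality proves the second claim. ■

A *$j$-zigzag* from $u$ to $v$ is a path $u\leftarrow p_1\to h_1\leftarrow\cdots\to h_{j-1}\leftarrow p_j\to v$. Put
$$\theta_j(u,v)=\delta(u)+\delta(v)-1+2\beta(j-1).$$

**Lemma 12** *Fix $\eta>0$ and $j\ge1$, and let $k\ge2$. W.o.p., on $\mathcal L$, the following hold for all distinct data points $u,v$.*

(a) *$N_k(u)\le n^{\max(\delta(u),0)+\eta}$. If $\delta(u)\ge\eta$, then $N_k(u)\ge n^{\delta(u)-\eta}$.*

(b) *If $\delta(u),\delta(v)\ge\delta_0+\eta$ and $\theta_j(u,v)\ge\eta$, there are at least $n^{\theta_j(u,v)-\eta}$ $j$-zigzags from $u$ to $v$.*

**Proof** Round the levels of $u$ and $v$ to a grid of mesh $t\ll\eta$, so that only finitely many patterns are needed. The upper bound in (a) follows from Lemmas 8(a) and 7(b). The lower bound is Lemma 11 with one source and the root $u$ as its target.

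For (b), regard the zigzag as an arc pattern with roots $u,v$, whose other targets have nominal level $a_*$. We compute exponents up to $O(t)$. By Equation 2, $e(T)=\theta_j(u,v)$.

For a proper subset $S$, the value $e(S)$ is additive over maximal runs of consecutive vertices. Extending a run by a source not adjacent to a root adds $\delta(a_*)$. Extending it by a target adds $-\delta_0$. The two steps together add $2\beta$. Consequently:

- a run containing $p_1$ has value at least $\delta(u)-\delta_0$;
- a run containing $p_j$ has value at least $\delta(v)-\delta_0$;
- any other run is a single source, of value 1, or can be grown from a target and has value at least $1-a_*^2$.

All values are positive, so Lemma 11 applies. ■

#### 5.1.6 The Main Result

**Proof of Theorem 1** Take $\Omega=\{x_1,x_2\}$, $L=2m$ and $\eta$ small. By Lemmas 5, 8(a) and 10, it is likely that both roots have $\delta\le-\eta$, that they are not adjacent, and that $\Omega$ is regular.

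Every path between the roots is then a bridge, and by (R1) neither end is a sink. By (R3), the number of bridges of length at most $2m$ with $j+1$ sinks is $O(n^{\gamma_{j+1}+3\eta})$, and $j\ge1$. Since $\beta$ is not critical, there are none with $j+1<m$. Equation 4 now gives $\operatorname{sep}(x_1,x_2)\ge2m$. It also shows that every orientation of a path of length $2m$ is the alternating one. There are at most $n^{\gamma_m+3\eta}$ such paths.

Conversely, take arcs $x_1\to u$ and $x_2\to v$. Then $u\ne v$, and (R2) gives $\delta(u),\delta(v)\ge\rho^2-\eta$. Lemma 12(b), with $j=m-1$, yields at least $n^{\gamma_m-3\eta}$ walks of length $2m$ from $x_1$ to $x_2$. These must be shortest paths. This proves (a), and (b) follows from (R2) and Lemma 12(a).

For (c), choose $\varepsilon_1\ll\varepsilon$ with $\delta(\varepsilon_1)<-\varepsilon_1^2$, and take $\eta<\varepsilon_1^2/7$. Count the alternating paths with $\delta(h_1),\delta(h_m)\le\rho^2+\eta$ by Lemma 8(b). By Equation 2, requiring $|a(h_i)-a_*|\ge\varepsilon_1$ for some $1<i<m$, or $|a(p_i)|\ge\varepsilon_1$ for some $i$, lowers the exponent by at least $\varepsilon_1^2$. If $|a(p_i)|\le\varepsilon_1$, attaching an arc into $p_i$ from outside the path adds at most $\delta(\varepsilon_1)<-\varepsilon_1^2$. It is therefore likely that at most $n^{\gamma_m+3\eta-\varepsilon_1^2}$ paths have any of these features, a polynomially small fraction of the total.

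Finally, an arc into $p_i$ from a point of the path would give a shortcut or a second orientation, both of which are excluded. Lemma 12(a) converts the levels of the $h_i$ into the stated values of $N_k$. ■

### 5.2 Proof of Theorem 2

For $a<\rho$, apply Lemma 8(b) to a point and its $k$ arcs. This gives
$$\mathrm E\big[\#\{x:\text{all }k\text{ nearest neighbors of }x\text{ have level}\le a\}\,1_{\mathcal L}\big]\le n^{1-k\chi(a)+o(1)}. \tag{5}$$
Choose $a<\rho$ with $\delta(a)>\delta_0$ and $2\delta(a)-1+2\beta(m-2)>0$. If $k\chi(a)>1$, it is likely that every point has an arc to a point of level above $a$. By Lemma 12(b), any two points are then within $2m$ steps. Theorem 1 gives the matching lower bound.

For $\beta=1/4$, the conditions on $a<\rho$ reduce to $\delta(a)>1/4$. By Equation 3, at $\delta=1/4$ we have
$$1/\chi=(3/2-\sqrt2)^{-2}=68+48\sqrt2=135.88\ldots$$
Hence $k\ge136$ suffices.

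If $k\le135$, choose $a\in(0,\rho)$ with $\delta(a)<1/4$ and $k\chi(a)<1$. Consider the rootless arc pattern formed by two disjoint stars, each with one source and $k$ targets of nominal level $a$. Up to $O(t)$, a source with $i$ of its targets has value $1-i\chi(a)>0$, and a target alone has value $1-a^2>0$. By Lemma 11, with $L=6$ and small $t,\eta$, a clean regular copy is likely to exist.

By (R1), its two sources are adjacent only to their own targets. A path of length at most six between them would thus contain a bridge of length at most four between targets. If this bridge has two sinks, its exponent in (R3) is at most $-1/3+3\eta$. If it has three, both ends are sinks and the exponent is at most $2\delta(a+t)-1/2+3\eta$. Both are negative, so no such path exists. ■

### 5.3 Proof of Theorem 3

Here $\rho^2=1/3$, $2\beta=1/2$ and $\delta_0=1/8$. Fix a small $\eta$. We first treat a root $h$ with $a(h)\in[\rho-\eta,1+\eta]$, and write $\delta=\delta(h)$.

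*Upper bound.* Call a point *good* if it has an arc to a point $w$ with $\delta(w)\ge1/8+\eta$. Since $(\sqrt{21/8}-\sqrt2)^2>1/24$, Equations 3 and 5 show that, with probability tending to one, at most $n^{1-k/24}/2$ points are not good. Pairs involving them contribute at most $n^{-k/24}$ to any betweenness. By Lemma 12(b), any two good points are within eight steps.

Orient a shortest path between good points $x$ and $y$, and let it have $i$ interior sinks. If $i\le1$, give it weight 1. If $i\ge2$, give it weight $n^{-\theta_{i-1}(u,v)}$, where $u$ and $v$ are the first and last interior sinks. We claim that $1/\sigma_{xy}$ is at most $n^\eta$ times the weight.

Only the case $i\ge2$ and $\theta_{i-1}(u,v)\ge\eta$ needs proof. If $\delta(u)<1/8+\eta$, replace $u$ by a neighbor of $x$ witnessing that $x$ is good, and treat $v$ likewise. This does not decrease $\theta_{i-1}$, and does not increase the separation from the respective endpoint. The resulting points are distinct, since the original path is shortest. Lemma 12(b) supplies at least $n^{\theta_{i-1}(u,v)-\eta}$ zigzags between them. Each extends to a walk from $x$ to $y$ no longer than the original path, and hence to a shortest path. This proves the claim.

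Now apply Lemma 8(b), cell by cell, to the total weight of all oriented paths of length at most eight through $h$. When $i\ge2$, charge the terms $-\delta(u)$ and $-\delta(v)$ of the weight to $u$ and $v$. The contributions to the exponent are as follows.

| Role | Non-root, at most | The root $h$ | Difference |
|---|---|---|---|
| in-degree 0 | $1$ | $0$ | $-1$ |
| in-degree 1 | $0$ | $\delta-1$ | $\delta-1$ |
| $u$ or $v$, when $i\ge2$ | $-1$ | $\delta-2$ | $\delta-1$ |
| other interior sink | $-1/2$ | $2\delta-2$ | $2\delta-3/2$ |

A path with $i$ interior sinks has $i+1$ vertices of in-degree zero. For $i\ge2$, the non-root values of all vertices, together with the remaining exponent $1-(i-2)/2$ of the weight, sum to 2. For $i\le1$ they sum to at most $3/2$. It is therefore likely given $h$ that good pairs contribute at most
$$n^{\max(\delta-1,\;2\delta-3/2)+2\eta}$$
to $\mathrm{BC}(h)$.

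*The quadratic lower bound.* Use the arc pattern in Equation 1, with root $h$, margin $t\ll\eta$, and nominal level $\rho$ for $u$ and $v$. Up to $O(t)$, the runs $\{p\}$, $\{u\}$, $\{x\}$, $\{p,u\}$, $\{u,x\}$ and $\{p,u,x\}$ have values $\delta$, $2/3$, $1$, $\delta$, $1$ and $\delta+1/3$. The other half is symmetric. By Lemma 11, with $L=6$, it is likely that there are $n^{2\delta+2/3-O(\eta)}$ clean regular copies.

Fix such a copy. Every path from $x$ to $y$ splits into pattern edges and bridges, and by (R1) no source of the pattern is a sink of a bridge. By (R3), a bridge of length at most six that avoids $h$ has at least three sinks. By Equation 4, its length is at least four plus the number of its ends that are sources. Thus paths from $x$ to $y$ avoiding $h$ have length at least six, and at most $n^{1/6+O(\eta)}$ of them have length six.

A path of length at most three from $x$ to $h$ is the pattern path, or a bridge of length three, or the edge $xu$ followed by a bridge of length two. Their number is at most $1+n^{\delta-2/3+O(\eta)}\le n^{1/12}$, because $\sqrt3-5/3<1/12$. The same holds for $y$.

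It follows that $\operatorname{sep}(x,y)=6$ and $\sigma_{xy}\le n^{1/6+O(\eta)}$. Each copy is therefore a shortest path through $h$. Summing over copies gives $\mathrm{BC}(h)\ge n^{2\delta-3/2-O(\eta)}$.

*The linear lower bound.* This is needed only when $\delta\le1/2$. Use the arc pattern consisting of $x\to h$ and $y\to v$, with nominal level $\rho$ for $v$. It likely has $n^{1+\delta-O(\eta)}$ clean regular copies, and each pair $(x,y)$ occurs in at most $k$ of them.

For such a copy, (R3) excludes all bridges of length at most six with two sinks. As above, $\operatorname{sep}(x,y)\ge6$, and at most $n^{\delta-1/6+O(\eta)}$ paths have length six. Lemma 12(b) gives $n^{\delta-1/6-O(\eta)}$ 2-zigzags from $h$ to $v$. Hence $\sigma_{xy}(h)/\sigma_{xy}\ge n^{-O(\eta)}$, and $\mathrm{BC}(h)\ge n^{\delta-1-O(\eta)}$.

*Passing to the largest hubs.* Along a subsequence, $r=n^{1-a_0^2+o(1)}$ with $a_0\in[\rho,1]$. Fix a small $t'>0$. By Lemma 7, with probability tending to one, more than $r$ points have level above $a_0-t'/2$, and $o(r)$ have level above $a_0+t'$. By Lemma 12(a), all but $o(r)$ of the $r$ largest hubs then have level within $t'$ of $a_0$.

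The expected number of points in this window for which $\mathcal L$ holds and one of the three bounds above fails is at most $n^{1-(a_0-t')^2-c+o(1)}$. Since $c$ does not depend on $t'$, this is $o(r)$ for small $t'$. Finally, $N_k(h)=n^{\delta+o(1)}$ and $\eta$ is arbitrary. The last two assertions of the theorem follow from $B(h)\ge n^{-2/3-o(1)}$ and $7/2-2\sqrt3<1/12$. ■

### 5.4 Proof of Theorem 4

Stone's cone argument gives $N_k\le k5^d$ almost surely (Devroye et al., 1996, Chapters 5 and 11). If $d=o(\log n)$, every ball of bounded radius in the graph thus contains $n^{o(1)}$ points. This proves the second assertion.

For the first, Theorem 1 and passage to subsequences let us assume that $\log n/d\to\alpha\in(0,\infty)$. All choices below can be made locally uniformly in $\alpha$, so one $L$ serves a compact range. Let $q\in(0,1)$ solve $q^2-q-\log q=2\alpha$, and put $\nu=1-q+q^2$. We use the following result.

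**Theorem 13** (Chen, 2026, Theorem 1, adapted) *If $u$ is the nearest neighbor of $x_1$, then $\|u\|^2/d\to\nu$ and $\|u-x_1\|^2/d\to q+q^2$ in probability.*

*Reduction to two roots.* Fix $K$. Call $(x,u)$ *typical* if the ball with center $x$ and radius $\|x-u\|$ has normal measure at most $K/n$, and $\|x\|^2/d$, $\|u\|^2/d$, $\|x-u\|^2/d$ are within $\varepsilon_n$ of $1$, $\nu$, $q+q^2$. Here $\varepsilon_n\to0$ sufficiently slowly.

A point and its nearest neighbor are typical with probability $1-e^{-K}-o(1)$. Two independent points are typical with probability at most $K/n$. Summing over the possible nearest neighbors of $x_1$ and $x_2$ gives
$$\mathrm P(\operatorname{sep}(x_1,x_2)>2j+2)\le2e^{-K}+o(1)+K^2\,\mathrm P\big(\operatorname{sep}(u,v)>2j\mid (x_1,u),(x_2,v)\text{ typical}\big),$$
where $u=x_3$ and $v=x_4$.

Under this conditioning the two pairs are independent and rotation invariant, so inner products between them are $o(d)$ in probability. Fix four such points. It suffices to show that $\operatorname{sep}(u,v)\le2j$ with probability tending to one, for a $j$ independent of $K$.

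*A model path.* For small $\tau>0$, set $\varrho=(1-q+\tau)/\sqrt\nu<1$. Consider the centered normal Markov chain indexed by $0,\dots,2j$, with variance $\nu$ at even indices, variance 1 at odd indices, and correlations $\varrho^{|i-i'|}$. Form vectors $Y_0,\dots,Y_{2j}$ from $d$ independent copies of the chain. Let $Q$ be their law conditioned on $Y_0=u$ and $Y_{2j}=v$.

Under $Q$, each $Y_i$ equals $c_iu+c_i'v$ plus centered normal noise. The coefficients are bounded uniformly in $j$, and $0\le c_i,c_i'\le\varrho/\sqrt\nu$ for odd $i$. By the law of large numbers, the Gram matrix of the $Y_i$, divided by $d$, converges. Its limit is within $O(\varrho^{2j})$, entrywise, of the covariance matrix of the chain.

Up to this error, the normalized squared distances from an odd $Y_i$ are:

- $q+q^2-2\tau$ to $Y_{i-1}$ and $Y_{i+1}$;
- larger by at least $2\sqrt\nu(\varrho-\varrho^3)$ to the other even points;
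- at least $2(1-\varrho^2)$ to $x_1$, $x_2$ and the other odd points.

As $\tau\to0$, the last quantity tends to $2q/\nu>q+q^2$. So for small $\tau$ and large $j$, the points $Y_{i\pm1}$ are the two nearest to $Y_i$ in the configuration.

For a standard normal vector $W$, a fixed $p$ and $\zeta=(1-q)/q$, Chernoff's bound gives
$$\frac1d\log\mathrm P(\|W-p\|^2\le yd)\le\frac12\Big(\zeta y+\log q-(1-q)\frac{\|p\|^2}{d}\Big).$$
At $\|p\|^2=d$ and $y=q+q^2-2\tau$, the right side is $-\alpha-\zeta\tau$. For large $j$, the chance that any of $n$ independent points is as close to an odd $Y_i$ as one of $Y_{i\pm1}$ therefore tends to zero. It remains to find such a configuration in the data.

*Likelihood ratios.* For nonempty $S\subseteq\{1,\dots,2j-1\}$, let $\ell_S$ be the density of $(Y_i)_{i\in S}$ under $Q$ with respect to independent standard normal vectors. Put
$$I_i=-\tfrac12\log(1-\varrho^{2i}),\qquad J=\tfrac12(\nu-1-\log\nu)>0.$$
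Then $I_1+J=\alpha+\tau'$, where $\tau'\to0$ with $\tau$. Call the $|S|+1$ consecutive differences of $S\cup\{0,2j\}$ its *gaps*.

By the Markov property, $d^{-1}\log\ell_S$ is a sum of $O(j)$ affine functions of the normalized Gram matrix, each involving at most three entries with bounded coefficients. Its limit under $Q$ is
$$\sum_{\text{gaps}}I_{\rm gap}-I_{2j}+J\cdot\#\{i\in S\text{ even}\}+O(j\varrho^{2j}).$$
Apart from the error term, this falls short of $|S|\alpha$ by at least
$$\Delta_S=J\cdot\#\{i\in S\text{ odd}\}+\sum_{\text{gaps}}(I_1-I_{\rm gap})-I_1-|S|\tau'.$$

Let $\xi=\min(J,I_1-I_2)$, and choose $\tau$ so small that $\tau'\le\xi/8$. Let $N$ be the number of odd elements of $S$ plus the number of gaps longer than one. Each even element of $S\cup\{0\}$ is followed by an odd element of $S$ or by such a gap. Hence $N$ exceeds the number of even elements of $S$, and $|S|\le2N$. This gives $\Delta_S\ge3\xi N/4-I_1$, which is at least $\xi/4$ once $|S|\ge s_0$, for some $s_0$ independent of $j$.

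If $|S|<s_0$, some gap has length at least $2j/s_0$. For large $j$ this gap has $I_{\rm gap}\le\xi/4$, and $N\ge2$. Then
$$\Delta_S\ge\xi(N-1)-\xi/4-\xi N/4\ge\xi/4.$$

Fix $j$ large. Let $\mathcal E$ be the event that the normalized Gram matrix of $x_1,x_2$ and the $Y_i$ lies in a sufficiently small fixed neighborhood of its limit. Then $Q(\mathcal E)\to1$. On $\mathcal E$ the distance comparisons above hold, and $\ell_S\le n^{|S|}e^{-\xi d/8}$ for all nonempty $S$.

*Covering.* Split the other data points into $2j-1$ classes of size $n'=\lfloor(n-4)/(2j-1)\rfloor$. Let $Z$ be the average of $\ell_{\{1,\dots,2j-1\}}1_{\mathcal E}$ over all choices of one point from each class. Then $\mathrm EZ=Q(\mathcal E)\to1$.

For two choices agreeing exactly on $S$, conditioning on their common points bounds the expected product by $\sup_{\mathcal E}\ell_S$. Therefore
$$\operatorname{Var}Z\le\sum_{S\ne\emptyset}(n')^{-|S|}\sup_{\mathcal E}\ell_S\to0.$$
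By the Chernoff bound, the part of $Z$ coming from choices in which an outside point displaces a neighbor of an odd $Y_i$ has expectation tending to zero. With probability tending to one, some choice is thus a $j$-zigzag from $u$ to $v$. ■

### 5.5 Discussion

Both hubness and the second neighbor are necessary when $d/\log n\to\infty$. If $\beta=0$, the score is the affinity alone. The arguments of Lemmas 7(b) and 8(a) then bound all degrees by $n^{o(1)}$, so the typical separation diverges. If $k=1$, no bridge can have two sinks, and Lemma 10 gives the same conclusion.

The results also bear on methods such as isomap (Tenenbaum et al., 2000), which estimate distances by summing edge lengths along paths. When $d/\log n\to\infty$, all pairwise distances in normal data agree up to a factor $1+o(1)$. By Theorem 1, the path estimate for almost every pair is then asymptotically six times the true distance.

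Some cases remain unresolved. At a critical $\beta$, the proof only places the separation between $2m-2$ and $2m$. For $k<16$, the error term in Theorem 3 leaves the upper bound open for smaller hubs. The theorems are also asymptotic: factors $n^{o(1)}$, including powers of $k$, can change the observed separation at practical sample sizes.

## 6. Conclusion

We have shown that hubness determines the large-scale structure of the $k$-NN graph. The coefficient that signals the presence of hubs also fixes the typical length of shortest paths, their number, and the sizes of the hubs along them. For normal data this gives a quantitative law behind the correlation between $N_k$ and betweenness observed by Radovanović et al. (2010). Antihubs have a role as well, since they supply the links between consecutive hubs on almost every shortest path.

Two natural questions remain: the exact separation when $d/\log n$ is a small constant, and whether a local search can find paths of bounded length efficiently.
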